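\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Exact spike-time sensitivity of a driven mean-field spiking network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an excitatory network with a refractory period, a positive stimulus smooths out the phase transition of the firing rate. We show that the transition survives in the spike times, at the same connectivity $\alpha_c=1$ for every stimulus. The model is the mean-field age-dependent Hawkes process with linear intensity and an absolute refractory period. We compare two replicas whose stimuli differ by a resampling at rate $\eps>0$ and whose common spikes are transmitted identically, in the limit of large networks and long times. For every connectivity up to and slightly above $\alpha_c$, the rate of differing spikes equals the steady activity of a network with stimulus $\eps$: the background cancels exactly. For every connectivity above $\alpha_c$, this rate is bounded below uniformly in $\eps$. At $\alpha_c$ and with equal weights, the limit law of the number of spikes changed by one extra input has a tail of order $k^{-1/2}$. We also prove that the mean-field equation relaxes to its steady state for all $\alpha\leq\alpha_c$ and all delay kernels, and that this range is optimal.
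\end{abstract}

\section{Introduction}

Neural networks are often conjectured to process information best at a critical point. The evidence includes power law distributed cascades \cite{BP} and the maximal dynamic range found by Kinouchi and Copelli \cite{KC}. A standard objection is that this critical point separates a silent phase from an active one, whereas a network which receives input is never silent. The theory of quasi-criticality \cite{WG,Fosque} therefore replaces the transition by a smooth peak of susceptibility, whose position depends on the input. Clusters of causally related spikes can still percolate, but again at an input-dependent threshold \cite{Korch}.

Chevallier \cite{Chev} computed such a peak for age-dependent Hawkes processes \cite{ChevMF} with stimulus $\mu$, connectivity $\alpha$ and refractory period $\delta$. The steady activity $a_\infty(\mu,\alpha,\delta)$ is explicit. For $\mu,\delta>0$, its derivative in $\mu$, called the stimulus sensitivity, is smooth in $\alpha$ and is maximal strictly below $\alpha_c=1$. That paper leaves open whether the steady state is attracting near $\alpha_c$, how the model relates to power law cascades, and how to measure sensitivity to time-varying stimuli.

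Here we keep the model and count \emph{which} spikes change when the stimulus is modified. The main result (Theorem \ref{thm:main}) states that resampling the stimulus at rate $\eps$ changes spikes at rate $a_\infty(\eps,\alpha,\delta)$, for all $\alpha$ below a threshold strictly larger than $\alpha_c$. This rate does not depend on $\mu$. The driven network is reliable for $\alpha\leq\alpha_c$ and chaotic for every $\alpha>\alpha_c$. With equal weights, the cascades of changes have a power law tail at $\alpha_c$, however strong the stimulus (Theorem \ref{thm:cascade}). The proofs require global convergence of the mean-field equation through the critical point, which is Theorem \ref{thm:mf}.

The comparison of two replicas goes back to the work on damage spreading \cite{DP}. It underlies the edge of chaos hypothesis \cite{BN} and the notion of noise sensitivity \cite{BKS}. The effect of one extra spike was measured \emph{in vivo} in \cite{London}. Closest to our setting are \cite{Bagnoli}, where a mean-field approximation maps the damage transition of a cellular automaton onto its density transition, and \cite{Moosavi}, where damage in an undriven refractory network is simulated. As for the mean-field equation, convergence is known for weak or strong connectivity \cite{PPS,MQW,CCT1}, with thresholds which are implicit or depend on a spectral gap. It is also known for inhibitory networks without delay \cite{PRS}, and linear stability criteria are given in \cite{CCT2}. The same equation models epidemics with temporary immunity, where it is known to oscillate for suitable parameters \cite{Grip,DM}. To our knowledge, the stability condition $\alpha<1$ of Hawkes processes without refractoriness \cite{BM} was not known to be sufficient here.

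Section \ref{sec:model} contains the model and the statements. Section \ref{sec:single} studies one neuron with a prescribed input, and Section \ref{sec:steady} the mean-field equation. The two theorems on the network are proved in Sections \ref{sec:main} and \ref{sec:cascade}.

\section{Model definition and main results}\label{sec:model}

The network is specified by:
\begin{itemize}
\item the number $n$ of neurons and the stimulus $\mu>0$;
\item a delay kernel $h$, which is a probability density on $(0,\infty)$, extended by zero;
\item the law $\nu$ of the refractory period, with mean $\delta$;
\item synaptic weights $\alpha_{ij}\geq0$, which may depend on $n$.
\end{itemize}
The following is assumed throughout.

\begin{assumption}\label{ass}
The law $\nu$ is supported in an interval $[\delta_-,\delta_+]\subset(0,\infty)$. There is $\alpha>0$ such that
\[
\gamma_n:=n^{-2}\max_{x,y\in[-1,1]^n}\Big|\sum_{i,j}(\alpha_{ij}-\alpha)x_iy_j\Big|\longrightarrow0 .
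\]
\end{assumption}

For i.i.d.\ weights with finite mean $\alpha$, we have $\gamma_n\to0$ in probability, by truncation, Hoeffding's inequality and a union bound over sign vectors. Such weights are thus covered by conditioning.

A \emph{spike train} is a point measure $N$ on $\R\times[\delta_-,\delta_+]$ whose points $(T,\xi)$ define disjoint intervals $[T,T+\xi)$. We write $I(t)=0$ on these intervals. Elsewhere $I(t)=1$ and the neuron is \emph{ready}. The marks $\xi$ are ignored in counts and convolutions. The past up to time $0$ is arbitrary, and for $t>0$ the train $N^i$ has intensity
\begin{equation}\label{eq:network}
\Big(\mu+\frac1n\sum_j\alpha_{ij}\,h*N^j(t)\Big)I^i(t-)\,dt\,\nu(d\xi).
\end{equation}
The model of \cite{Chev} is the case where $\nu$ is a Dirac mass.

Equivalently, every neuron receives stimulus \emph{impulses} at rate $\mu$, and a spike of $j$ at time $T$ sends impulses to $i$ at rate $\alpha_{ij}h(t-T)/n$, as in the cluster representation \cite{HO}. An impulse causes a spike exactly when its target is ready. Attach in advance to each impulse the refractory period and the impulses that it would generate if accepted. The response is then a function of the marked stimulus. We construct a second replica by resampling a fraction $\eps/\mu$ of this stimulus, where $0\leq\eps\leq\mu$.

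Formally, neuron $i$ carries common spikes $Z^i_0$ and \emph{private} spikes $Z^i_1,Z^i_2$. Its train in replica $k\in\{1,2\}$ is $N^i_k=Z^i_0+Z^i_k$, with readiness $I^i_k$. Set $\mu_0=\mu-\eps$, $\mu_1=\mu_2=\eps$ and
\[
\ell^i_k=\mu_k+\frac1n\sum_j\alpha_{ij}\,h*Z^j_k,\qquad k=0,1,2.
\]
For $t>0$, the $Z^i_k$ have no simultaneous points and have intensities $\Lambda^i_k(t)\,dt\,\nu(d\xi)$, where, omitting $i$ and evaluating $I_k$ at $t-$,
\begin{equation}\label{eq:rates}
\Lambda_0=\ell_0I_1I_2,\qquad \Lambda_1=\ell_1I_1+\ell_0I_1(1-I_2),\qquad \Lambda_2=\ell_2I_2+\ell_0I_2(1-I_1).
\end{equation}
Each replica follows \eqref{eq:network}.

\begin{definition}
The \emph{activity} and the \emph{damage} at time $t$ are
\[
A_n(t)=\frac1n\sum_iN^i_1\big((t,t+1]\big),\qquad D_n(t)=\frac1{2n}\sum_i(Z^i_1+Z^i_2)\big((t,t+1]\big).
\]
\end{definition}

The steady activity computed in \cite{Chev} is the largest root of $a=(\mu+\alpha a)(1-\delta a)$, namely
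\[
a_\infty(\mu,\alpha,\delta)=\frac{\alpha-1-\mu\delta+\sqrt{(1+\mu\delta-\alpha)^2+4\alpha\mu\delta}}{2\alpha\delta}.
\]

\begin{theorem}\label{thm:main}
For every $\mu,h,\nu$ there is $\alpha_*>1$ such that the following holds, for all initial conditions and every sequence $t_n\to\infty$.
\begin{enumerate}[(i)]
\item If $\alpha<\alpha_*$ and $0<\eps\leq\mu$, then, in probability,
\[
A_n(t_n)\to a_\infty(\mu,\alpha,\delta)\qquad\text{and}\qquad D_n(t_n)\to a_\infty(\eps,\alpha,\delta).
\]
If $\alpha\leq1$ and $\eps=0$, then $D_n(t_n)\to0$ in probability.
\item For every $\alpha>1$ there is $\kappa=\kappa(\mu,\alpha,h,\nu)>0$ such that $\Pb(D_n(t_n)\geq\kappa)\to1$ for every $\eps\in(0,\mu]$.
\end{enumerate}
\end{theorem}

\begin{remark}
No relation between $t_n$ and $n$ is required. Part (ii) does not assume that the activity converges, and covers oscillating networks. As always in damage spreading, the statement refers to a specified coupling, here \eqref{eq:rates}.
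\end{remark}

As $\eps\to0$, the limiting damage is equivalent to
\[
\frac{\eps}{1-\alpha}\quad(\alpha<1),\qquad\qquad\sqrt{\eps/\delta}\quad(\alpha=1),\qquad\qquad\frac{\alpha-1}{\alpha\delta}\quad(1<\alpha<\alpha_*).
\]
The \emph{spike-time sensitivity}, that is the slope at $\eps=0$, is thus $1/(1-\alpha)$ for every $\mu$ when $\alpha<1$. Moreover, $\alpha_c$ is the largest connectivity at which close stimuli give close responses.

Here is the mechanism. In the steady state, a neuron receives impulses at rate $\lambda=\mu+\alpha a_\infty$ and is ready with probability $R=1/(1+\lambda\delta)$. A spike triggers on average $\alpha R=1-\mu/\lambda<1$ others, so the network always looks sub-critical. However, an added spike may also block the next spike of the same neuron, which may unblock a later one, and so on. The mean length of this chain turns out to be exactly $1/R$, which restores the branching ratio $\alpha$.

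\begin{theorem}\label{thm:cascade}
Let $\alpha_{ij}=\alpha\leq1$ and $\eps=0$, and suppose that the initial condition has no private spike. At time $t_n\to\infty$, give one extra impulse to a uniformly chosen neuron of replica $1$. Then the total number $W_n$ of private spikes ever produced converges in law to a finite variable $W$. If $\alpha<1$, then $\E W=1/(1-\alpha)$. If $\alpha=1$, there is $m_2=m_2(\mu,\nu)\in[1,\infty)$ such that
\[
\Pb(W>k)\sim\sqrt{\frac{2}{\pi m_2k}}\qquad(k\to\infty).
\]
\end{theorem}

Let $K(s)=\nu((s,\infty))\mathbf 1_{s\geq0}$. The mean-field equation for the activity is
\begin{equation}\label{eq:mf}
a=\lambda R,\qquad\lambda=\mu+\alpha\,h*a,\qquad R=1-K*a.
\end{equation}
A \emph{solution} is a bounded measurable $a:\R\to\R_+$ satisfying \eqref{eq:mf} for all large times. It is \emph{entire} if \eqref{eq:mf} holds on $\R$. The boundary flux $u(t,0)$ of the age-structured equation of \cite{Chev}, extended by zero to $t<0$, satisfies \eqref{eq:mf} for $t>\delta$, and it is bounded by the proof of Proposition \ref{prop:bounds}. We write $\osc f=\sup f-\inf f$.

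\begin{theorem}\label{thm:mf}
\begin{enumerate}[(i)]
\item If $\alpha<\alpha_*$, and in particular if $\alpha\leq1$, every solution converges to $a_\infty(\mu,\alpha,\delta)$ as $t\to\infty$.
\item Let $\alpha<1$ and replace $\mu$ by a bounded measurable function with positive infimum. Then every entire solution satisfies $\osc a\leq(\osc\mu)/(1-\alpha)$.
\item Let $\nu$ be a Dirac mass. For every $\alpha>1$, there are a constant $\mu>0$ and a kernel $h$ for which \eqref{eq:mf} has a non-constant periodic solution.
\end{enumerate}
\end{theorem}

\section{Response of a single neuron}\label{sec:single}

In this section a neuron receives Poisson impulses with a measurable rate $\lambda:\R\to[m,M]$, $m>0$, and with marks of law $\nu$. Constants depend only on $m,M,\nu$. Let $p(t,u)$ be the probability of being ready at time $t$ when started ready at time $u$, with $p(t,u)=0$ for $u>t$. Set
\[
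\Delta(t,u,\xi)=p(t,u)-p(t,u+\xi),\qquad B(t,u)=\int\Delta\,d\nu,\qquad H(t,u)=\int\Delta^2\,d\nu .
\]
Conditioning on the first impulse gives $\partial_up(t,u)=\lambda(u)B(t,u)$ for a.e.\ $u<t$.

An \emph{excursion} from time $u$ consists of two ready neurons, the first of which is forced to spike at $u$, and which then receive the same marked impulses. Let $G^+(t,u)$ be the probability that only the second is ready at $t$, and $G^-(t,u)$ the probability that only the first is. Then $B=G^+-G^-$, and we set $G=G^++G^-$.

After an interval of length $\delta_+$ without impulse, every neuron is ready, and neurons with the same impulses agree forever. Hence
\begin{equation}\label{eq:decay}
|\Delta(t,u,\xi)|+G(t,u)\leq Ce^{-c(t-u)} .
\end{equation}
For the same reason, the neuron started at $-\infty$ is well defined. It is ready with probability $R(t)=\lim_{u\to-\infty}p(t,u)\geq e^{-M\delta_+}$, and its rate $a=\lambda R$ satisfies $a=\lambda(1-K*a)$. This is the only bounded nonnegative solution on $\R$. Indeed, given a solution $b$, start a neuron at time $u$ with a running refractory period $(s,\xi)$ distributed as $b(s)\mathbf 1_{s\leq u<s+\xi}\,ds\,\nu(d\xi)$, and ready with the remaining probability. Its rate after $u$ is $b$, by uniqueness for linear Volterra equations. It remains to let $u\to-\infty$.

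We also need both signs to occur in an excursion. With $L=5\delta_+$, for every $T>L$ there is $c_T>0$ such that
\begin{equation}\label{eq:signs}
(G-|B|)(t,u)=2\min(G^+,G^-)(t,u)\geq c_T\qquad\text{if }L\leq t-u\leq T .
\end{equation}
To see this, fix $\xi_0\in\supp\nu$. There are integers $k$ of both parities with $(t-u)/k\in[0.6\,\xi_0,0.8\,\xi_0]$. With probability bounded below, the impulses cut $[u,t]$ into exactly $k$ intervals of lengths in $(0.55\,\xi_0,0.9\,\xi_0)$, and all marks lie in $(0.9\,\xi_0,1.1\,\xi_0)$. The two neurons then spike alternately. Exactly one of them is ready at $t$, and the parity of $k$ decides which.

Kernels act on bounded functions by $Hf(t)=\int_{-\infty}^tH(t,u)f(u)\,du$. Define
\[
\cD v=Rv+\lambda\,G(Rv).
\]
This is the linearized rate of spikes changed by extra impulses arriving at rate $v$.

\begin{proposition}\label{prop:identities}
Every spike train $N$, with readiness $I$, satisfies
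\begin{equation}\label{eq:rep}
I(t)=R(t)-\int_{u\leq t}\Delta(t,u,\xi)\big[N(du,d\xi)-\lambda(u)I(u)\,du\,\nu(d\xi)\big].
\end{equation}
If $\tilde R$ corresponds to another input $\tilde\lambda$, then
\begin{equation}\label{eq:response}
\tilde R-R=-B\big((\tilde\lambda-\lambda)\tilde R\big).
\end{equation}
Furthermore,
\begin{equation}\label{eq:sumrule}
Ha=R(1-R),\qquad\cD v=Rv+\lambda H\cD v,\qquad\cD a=a.
\end{equation}
\end{proposition}

For constant $\lambda$, the kernels depend only on $t-u$, and \eqref{eq:sumrule} gives
\begin{equation}\label{eq:constant}
R=\frac1{1+\lambda\delta},\qquad\int H=\delta R,\qquad\int G=\delta .
\end{equation}
In that case $\cD1=1$: an extra impulse changes exactly one spike on average.

\begin{proof}
Let $\tau_u$ be the end of the refractory period running at time $u$, or $\tau_u=u$ if there is none. The function $u\mapsto p(t,\tau_u)$ tends to $R(t)$ at $-\infty$ and equals $I(t)$ at $u=t$. Between spikes its derivative is $\lambda(u)I(u)B(t,u)$, and at a spike $(u,\xi)$ it jumps by $-\Delta(t,u,\xi)$. This proves \eqref{eq:rep}. Taking expectations for a neuron with input $\tilde\lambda$ gives \eqref{eq:response}.

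For a neuron with input $\lambda$, the integral in \eqref{eq:rep} is a compensated one. Its $L^2$ isometry gives $R(1-R)=\operatorname{Var}I(t)=Ha$. Next, subtract the identities \eqref{eq:rep} for the two neurons of an excursion from $u$. The forced spike contributes $\Delta(t,u,\xi)$, common spikes cancel, and the other spikes occur at mean rate $\lambda(s)G(s,u)$. The isometry now gives
\[
G(t,u)=H(t,u)+\int_u^tH(t,s)\lambda(s)G(s,u)\,ds,
\]
which implies the second identity in \eqref{eq:sumrule}. Finally, $\lambda Ha=(1-R)a$. Hence the positive operator $\lambda H$ is a strict contraction for the norm $\|f/a\|_\infty$. Both $a$ and $\cD a$ solve $y=Ra+\lambda Hy$, so they are equal.
\end{proof}

The next proposition says that a refractory neuron never amplifies the peak-to-peak amplitude of its input. Its proof adapts the two-point maximum principle used for moduli of continuity in parabolic equations, as in \cite{KNV}.

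\begin{proposition}\label{prop:osc}
We have $\ \osc a\leq M\sup R-m\inf R\leq M-m$.
\end{proposition}

\begin{proof}
The first inequality is clear. Let $F$ be a primitive of $a$ and let $\xi,\xi'$ be independent with law $\nu$. Then $R(t)=1-\E[F(t)-F(t-\xi)]$, so $R$ is Lipschitz. For $g\in\R$ set
\[
\omega(g)=\sup_t\,[F(t)-F(t-g)].
\]
This function is Lipschitz and $\omega(0)=0$. Fix $g$, take a maximizing sequence $t_k$ and put $s_k=t_k-g$. Then
\begin{align*}
R(t_k)&=1-[F(t_k)-F(s_k)]+\E[F(t_k-\xi)-F(s_k)]\leq1-\omega(g)+\E\,\omega(g-\xi)+o(1),\\
R(s_k)&=1+[F(t_k)-F(s_k)]-\E[F(t_k)-F(s_k-\xi)]\geq1+\omega(g)-\E\,\omega(g+\xi)+o(1).
\end{align*}
For $\eta>0$ we also have
\begin{align*}
\omega(g)-\omega(g-\eta)&\leq F(t_k)-F(t_k-\eta)+o(1)\leq M\eta R(t_k)+C\eta^2+o(1),\\
\omega(g+\eta)-\omega(g)&\geq F(s_k)-F(s_k-\eta)+o(1)\geq m\eta R(s_k)-C\eta^2+o(1).
\end{align*}
Let $k\to\infty$ and then $\eta\to0$. For almost every $g$ we obtain
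\[
\frac{\omega'(g)}M\leq1-\omega(g)+\E\,\omega(g-\xi),\qquad\frac{\omega'(-g)}m\geq1+\omega(-g)-\E\,\omega(\xi-g).
\]
Integrate both over $g\in(0,\xi')$ and take expectations. The two right-hand sides give the same number: with $\Omega(x)=\int_0^x\omega$,
\[
\frac{\E\,\omega(\xi)}M\leq\delta+\E\big[\Omega(\xi-\xi')-\Omega(\xi)-\Omega(-\xi)\big]\leq\frac{-\E\,\omega(-\xi)}m .
\]
Since $-\E\,\omega(-\xi)\leq1-R(t)\leq\E\,\omega(\xi)$ for all $t$, we get $m(1-\inf R)\leq M(1-\sup R)$. This is the second inequality.
\end{proof}

\section{Steady state activity}\label{sec:steady}

The stimulus is constant in the two propositions below, and $\bar a=a_\infty(\mu,\alpha,\delta)$.

\begin{proposition}\label{prop:bounds}
Let $\alpha\leq\alpha_0$, and let $a\geq0$ satisfy $K*a\leq1$ and \eqref{eq:mf} almost everywhere on $\R$. Then, up to a null set, $a$ is bounded and Lipschitz, with constants depending only on $\mu,\alpha_0,h,\nu$.
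\end{proposition}

Consequently, every sequence of entire solutions, with connectivities $\alpha_k\to\alpha$, has a subsequence converging locally uniformly to an entire solution with connectivity $\alpha$.

\begin{proof}
Write $h=h_1+h_2$ with $h_1\in C^1_c$ and $\alpha_0\|h_2\|_1\leq1/2$. The mass of $a$ on any interval of length $\delta_-$ is at most $1$. Hence $h_1*a$ is bounded and $a\leq C+\alpha|h_2|*a$. On iterating, the remainder tends to $0$ in $L^1_{loc}$, so $a\leq2C$. Then $K*a$ and $h_1*a$ are Lipschitz, and \eqref{eq:mf} gives
$\|a(\cdot+\tau)-a\|_\infty\leq C'|\tau|+\frac12\|a(\cdot+\tau)-a\|_\infty$.
\end{proof}

\begin{proposition}\label{prop:liouville}
There is $\alpha_*=\alpha_*(\mu,h,\nu)>1$ such that, for $\alpha<\alpha_*$, the constant $\bar a$ is the only entire solution.
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:osc} with $m=\inf\lambda$ and $M=\sup\lambda$:
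\begin{equation}\label{eq:chain}
\osc a\leq M\sup R-m\inf R\leq M-m\leq\alpha\osc a .
\end{equation}
This settles $\alpha<1$.

Let $\alpha=1$ and suppose that $\osc a>0$. Equality holds throughout \eqref{eq:chain}, so $M>m$, $\sup a=M\sup R$ and $M=\mu+\sup a$. Let $b$ be a limit of translates of $a$ with $b(0)=\sup a$. At any time $t$ where $b(t)=\sup a$, we must have
\[
\mu+h*b(t)=M\qquad\text{and}\qquad1-K*b(t)=\sup R .
\]
The first equality forces $b=\sup a$ on $t-\supp h$. The set $\supp h$ has positive measure, so the additive semigroup that it generates contains an interval (Steinhaus), and hence a half-line. Thus $b=\sup a$ near $-\infty$. There, the second equality reads $\sup R=1-\delta\sup a\leq\inf R$. So $R$ is a constant smaller than $1$, which contradicts equality in the middle of \eqref{eq:chain}.

Now let $\alpha\downarrow1$. By compactness applied to arbitrary translates, and by the case $\alpha=1$, we have $\|a-\bar a\|_\infty\to0$ uniformly over entire solutions. With $\bar\lambda=\mu+\alpha\bar a$, it follows that $\|R\|_\infty(1+\bar\lambda\delta)\to1$. Let $\bar B$ be the kernel $B$ for the input $\bar\lambda$. By \eqref{eq:signs} and \eqref{eq:constant}, $\int|\bar B|\leq\delta-c$, where $c>0$ is uniform for $\alpha\in[1,2]$. By \eqref{eq:response},
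\[
a-\bar a=(\lambda-\bar\lambda)R-\bar\lambda\,\bar B\big((\lambda-\bar\lambda)R\big),
\]
so that
\[
\|a-\bar a\|_\infty\leq\alpha\|R\|_\infty\big(1+\bar\lambda(\delta-c)\big)\|a-\bar a\|_\infty .
\]
The factor is smaller than $1$ when $\alpha$ is close enough to $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mf}]
(i) Since $a$ is bounded, $h*a$ and $K*a$ are uniformly continuous. Hence, for any $t_k\to\infty$, a subsequence of $a(\cdot+t_k)$ converges locally uniformly to an entire solution, which must be $\bar a$.

(ii) Proposition \ref{prop:osc} gives $\osc a\leq\osc\lambda\leq\osc\mu+\alpha\osc a$.

(iii) We use a standard bifurcation argument. For constant $\lambda>0$, put $R=1/(1+\lambda\delta)$ and
\[
\chi(\omega)=1+\lambda\hat K(\omega)=1+\lambda\,\frac{1-e^{-i\omega\delta}}{i\omega}.
\]
The function $\chi$ has no real zero, tends to $1$ at infinity, and has modulus less than $1$ just below $2\pi/\delta$. So $|\chi|$ attains a minimum in $(0,1)$ at some $\omega>0$. Take $\lambda\delta$ slightly larger than $\alpha-1$. Then $|\chi(\omega)|<\alpha R<1$, and $\bar a=\lambda R$ is the steady state for $\mu=\lambda(1-\alpha R)>0$.

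For $q=(\tau,\theta)\in(0,\infty)^2$, let $h_q(t)=\theta^{-1}e^{-(t-\tau)/\theta}\mathbf 1_{t>\tau}$. The map $q\mapsto\hat h_q(\omega)=e^{-i\omega\tau}/(1+i\omega\theta)$ is a local diffeomorphism onto the punctured unit disc. Choose $q_0$ with $\alpha R\,\hat h_{q_0}(\omega)=\chi(\omega)$. We look for $a=\bar a+sv$ with $v=\cos(\omega\,\cdot)+w$, where $w$ is a real $L^2$ function of period $2\pi/\omega$ without first harmonic. Equation \eqref{eq:mf} becomes
\[
v+\lambda K*v-\alpha R\,h_q*v+s\alpha\,(h_q*v)(K*v)=0 .
\]
The left-hand side is a $C^1$ function of $(s,q,w)$ with values in periodic $L^2$, because $K*$ maps $L^2$ to $L^\infty$ and $\partial_q\hat h_q(k\omega)$ is continuous in $q$ and locally uniformly bounded in $k$. It vanishes at $(0,q_0,0)$.

At that point, the derivative in $q$ is an isomorphism onto the first harmonics. The derivative in $w$ has multipliers $\chi(k\omega)-\alpha R\,\hat h_{q_0}(k\omega)$, $k\neq\pm1$, which tend to $1$. None of them vanishes: for $k=0$ we get $1+\lambda\delta-\alpha R>0$, and for $|k|\geq2$,
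\[
\alpha R\,|\hat h_{q_0}(k\omega)|<\alpha R\,|\hat h_{q_0}(\omega)|=|\chi(\omega)|\leq|\chi(k\omega)| .
\]
The implicit function theorem gives a solution $(q,w)$ for every small $s\neq0$. By the equation, $v$ is continuous and bounded uniformly in $s$. Hence $a$ is positive, periodic and non-constant.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Let $\mathcal E$ be the set of triples $(Z_0,Z_1,Z_2)$ of point measures such that $Z_0+Z_1$ and $Z_0+Z_2$ are spike trains. It is compact and metrizable for the vague topology. For a probability $\bP$ on $\mathcal E$, put $\ell_k^{\bP}=\mu_k+\alpha\,h*\bE Z_k$, and define $\Lambda_k^{\bP}$ from these functions by \eqref{eq:rates}. We call $\bP$ a \emph{limit regime} if, under $\bP$ and on the whole line, the $Z_k$ have no simultaneous points and have intensities $\Lambda^{\bP}_k\,dt\,\nu(d\xi)$.

Let $\bP_n$ be the empirical distribution of the $n$ triples of the network, with the origin of time moved to $t_n$. The laws of the $\bP_n$ are tight by compactness.

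\begin{proposition}\label{prop:limit}
Every subsequential limit in law of $\bP_n$ is almost surely a limit regime.
\end{proposition}

\begin{proof}
Let $J$ be a bounded open interval. The measures $\zeta\geq0$ which give mass at most $1$ to every open interval of length $\delta_-$ form a vaguely compact set, on which $\|f*\zeta\|_{L^1(J)}\leq C_J\|f\|_1$. Approximating $h$ by $h_1\in C_c$ shows that $\zeta\mapsto h*\zeta$ is continuous into $L^1(J)$. Its range is therefore uniformly integrable. Moreover,
\[
\frac1n\sum_i\|\ell^i_k-\ell_k^{\bP_n}\|_{L^1(J)}\leq\gamma_n|J|\sup_\zeta\|h_1*\zeta\|_\infty+C_J(2\alpha+\gamma_n)\|h-h_1\|_1 ,
\]
so the left-hand side tends to $0$ uniformly over configurations.

Take $\phi\in C_c((s,\infty)\times[\delta_-,\delta_+])$, and $\Phi\in C(\mathcal E)$ depending only on times before $s$. The functional
\[
\Gamma(\bP)=\bE\Big[\Phi\cdot\Big(\int\phi\,dZ_k-\iint\phi\,\Lambda_k^{\bP}\,dt\,d\nu\Big)\Big]
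\]
is continuous, since $I_1,I_2$ are bounded and continuous from $\mathcal E$ to $L^1_{loc}$. For large $n$, $\Gamma(\bP_n)$ differs by $o(1)$ from the average of $n$ orthogonal compensated integrals with bounded variances. So $\Gamma$ vanishes almost surely in the limit. A countable dense family of test functions identifies the intensities.

By definition of $\mathcal E$, only $Z_1$ and $Z_2$ could have simultaneous points. The number of pairs of points of $Z_1$ and $Z_2$ in $J$ at distance less than $\eta$ is lower semicontinuous. In the network, its mean is bounded by a constant times the mean integral of the intensity over the set of times following a spike by less than $\eta$. This set has measure $O(\eta)$ in $J$. By uniform integrability and the estimate above, the average over neurons vanishes as $n\to\infty$ and then $\eta\to0$.
\end{proof}

Fix a limit regime and write $z_k=\bE\Lambda_k$ and $S=z_1+z_2$. By Proposition \ref{prop:bounds}, $z_0+z_k$ is an entire solution for $k=1,2$, with input $\lambda_k=\ell_0+\ell_k\in[\mu,M]$. Here $M$ does not depend on $\eps$. We index by $k$ the objects of Section \ref{sec:single} associated with $\lambda_k$. The mean measures have no atoms in time, so $A_n(t_n)$ and $D_n(t_n)$ converge, along the subsequence, to $\int_0^1(z_0+z_1)$ and $\frac12\int_0^1S$. It therefore suffices to study these functions in every limit regime.

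Let $U(t)=\bP(I_1(t)\neq I_2(t))$. From \eqref{eq:rates},
\begin{equation}\label{eq:S}
S=\ell_1R_1+\ell_2R_2+\ell_0U .
\end{equation}
Subtract the representations \eqref{eq:rep} of $I_1$ and $I_2$. The three compensated measures are orthogonal, so
\begin{equation}\label{eq:U}
U(t)=(R_1-R_2)^2(t)+H_1z_1(t)+H_2z_2(t)+\iint(\Delta_1-\Delta_2)^2(t,u,\xi)\,z_0(u)\,du\,\nu(d\xi).
\end{equation}

\paragraph{Part (i).}
By Proposition \ref{prop:liouville}, both replicas have activity $\bar a=\lambda R$, with constant $\lambda$ and $R$. Hence $z_1=z_2=:D$ and $\ell_1=\ell_2=\eps+\alpha\,h*D$. Equation \eqref{eq:U} gives $U=2HD$, and \eqref{eq:S} becomes
\[
\lambda R-D=(\lambda-\eps-\alpha\,h*D)(R-HD).
\]
Let $D^+=\sup D\leq\bar a$. Both factors on the right decrease with $D$, and they stay nonnegative when $D$ is replaced by $D^+$. Since $\int H=\delta R$, we get
\[
\lambda R-D^+\geq(\lambda-\eps-\alpha D^+)\,R\,(1-\delta D^+).
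\]
Now $1-\lambda\delta R=R$, so $\lambda$ and $R$ cancel and leave
\[
D^+\leq(\eps+\alpha D^+)(1-\delta D^+).
\]
The reverse inequality holds in the same way for $D^-=\inf D$. For $\eps>0$, the polynomial $(\eps+\alpha x)(1-\delta x)-x$ is positive on $[0,a_\infty(\eps,\alpha,\delta))$ and negative beyond this root. Thus $D^+\leq a_\infty(\eps,\alpha,\delta)\leq D^-$. For $\eps=0$ and $\alpha\leq1$, we get $D^+=0$. This proves (i).

\paragraph{Part (ii).}
The activity need no longer be constant. The next proposition shows that small damage grows nonetheless. Near the steady state, this comes from $\cD a=a$ and $\alpha>1$. Away from it, a shift in time is a neutral perturbation of the activity, and the damage, which is counted without signs, grows strictly faster.

\begin{proposition}\label{prop:sub}
Let $\alpha>1$. There are $c,C>0$, depending only on $\mu,\alpha,h,\nu$, such that for every entire solution there is a function $y$ with
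\[
c\leq y\leq C\qquad\text{and}\qquad\alpha R\,(h*y)+\lambda Hy\geq y+c .
\]
\end{proposition}

\begin{proof}
By Proposition \ref{prop:bounds}, $\lambda'=\alpha\,h*a'$ is continuous and uniformly bounded. Apply \eqref{eq:response} to $\tilde\lambda=\lambda(\cdot+\tau)$, divide by $\tau$ and let $\tau\to0$. This gives $a'=R\lambda'-\lambda B(R\lambda')$, and so
\[
\cD|\lambda'|\geq|a'|+g,\qquad g:=\lambda\,(G-|B|)\big(R|\lambda'|\big)\geq0 .
\]
Fix $\beta\in(1/\alpha,1)$. We claim that there is $\eta>0$ such that, for every entire solution and every $t$, either $g(t)\geq\eta$ or $\cD1(t)\geq\beta$.

Otherwise, after translation, there are entire solutions $a_j$ with $g_j(0)\to0$ and $\cD_j1(0)<\beta$. We may assume that they converge locally uniformly to an entire solution $a$. By \eqref{eq:signs}, $\int_{-T}^{-L}|\lambda_j'|\to0$ for every $T>L$. So the input of $a$ is constant on $(-\infty,-L]$. Since $R(t)$ depends only on the past input, $a$ is constant there too, and thus equal to $\bar a$. By uniqueness for the Volterra equation \eqref{eq:mf}, $a=\bar a$ on $\R$. Now \eqref{eq:sumrule} and \eqref{eq:decay} give
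\[
a_j(0)-\bar a\,\cD_j1(0)=\cD_j(a_j-\bar a)(0)\to0 .
\]
Hence $\cD_j1(0)\to1$, a contradiction.

Set $v=|\lambda'|+\eta$ and $y=\cD v$. Then $y$ is uniformly bounded, and the claim gives $y\geq|a'|+\beta\eta$. It follows that $\alpha\,h*y\geq v+(\alpha\beta-1)\eta$. By \eqref{eq:sumrule},
\[
\alpha R\,(h*y)+\lambda Hy=y+R\,(\alpha\,h*y-v)\geq y+e^{-M\delta_+}(\alpha\beta-1)\eta .\qedhere
\]
\end{proof}

Return to a limit regime with $\eps>0$. All constants below are independent of $\eps$ and of the regime. Put $w=\ell_1+\ell_2=2\eps+\alpha\,h*S$ and $r=e^{-2M\delta_+}$. The total intensity is at most $2M$, so both replicas are ready with probability at least $r$. By \eqref{eq:S}, $S\geq rw\geq2r\eps$. This is enough if $\eps\geq\mu/2$.

Suppose that $\eps<\mu/2$. Then $\ell_0\geq\mu/2$, so $z_0\geq r\mu/2$ and $U\leq2S/\mu$. The last term of \eqref{eq:U}, the Cauchy--Schwarz inequality and \eqref{eq:decay} then give
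\begin{equation}\label{eq:HH}
\int_{-\infty}^t|H_1-H_2|(t,u)\,du\leq C\sqrt{S(t)} .
\end{equation}
Since $|R_1-R_2|\leq U$, equation \eqref{eq:S} also gives
\begin{equation}\label{eq:lower}
S\geq wR_1+\lambda_1U-wU\geq\alpha R_1\,(h*S)+\lambda_1U-CS^2 .
\end{equation}
Let $y$ and $c$ be given by Proposition \ref{prop:sub} for replica $1$, and let $\theta=\inf S/y$. This number is positive because $S\geq2r\eps$. By \eqref{eq:U} and \eqref{eq:HH},
\[
U\geq\min(H_1,H_2)S\geq\theta\,\big(H_1y-C\sqrt S\big).
\]
Inserting this in \eqref{eq:lower} yields $S\geq\theta(y+c)-C\theta\sqrt S-CS^2$. Evaluate it at a time where $S\leq\theta(y+c/2)$. We obtain $c\,\theta/2\leq C(\theta^{3/2}+\theta^2)$. So $\theta$, and hence $\inf S$, is bounded below by a positive constant. This proves (ii).\qed

\section{Proof of Theorem \ref{thm:cascade}}\label{sec:cascade}

Let $\lambda$ and $R$ be the steady values. With probability $1-R$ let $X=0$. Otherwise, let $X$ be the number of non-common spikes in an excursion with input $\lambda$, including the forced one. By \eqref{eq:constant},
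\[
\E X=R\Big(1+\lambda\int G\Big)=1 .
\]
The merging time of an excursion has exponential tails, so $m_2:=\E X^2$ is finite.

Consider the following branching process, started from one impulse at time $0$. Each impulse starts an independent excursion with probability $R$. Each non-common spike, at time $T$, emits impulses at rate $\alpha h(t-T)$. Let $W$ be the total number of non-common spikes. The impulses form a non-degenerate Galton--Watson tree with mean offspring $\alpha\E X=\alpha$. Hence $W$ is finite, and $\E W=1/(1-\alpha)$ if $\alpha<1$.

Let $\alpha=1$. The generating functions $f$ of $X$ and $\varphi$ of $W$ satisfy $\varphi(s)=f(se^{\varphi(s)-1})$. A second order expansion at $s=1$, with $f'(1)=1$ and $f''(1)=m_2-1$, gives $1-\varphi(s)\sim\sqrt{2(1-s)/m_2}$. The stated tail follows from the Tauberian theorem for monotone sequences \cite[XIII.5]{Feller}.

It remains to prove that $W_n$ converges to $W$. Move the origin of time to $t_n$. Replica $2$ is an unperturbed network. By Propositions \ref{prop:limit} and \ref{prop:liouville}, its averaged spike measure converges vaguely, in probability, to $\lambda R\,dt\,\nu(d\xi)$. So its input converges to $\lambda$ in $L^1_{loc}$, and its fraction of ready neurons converges to $R$ locally uniformly. In particular, the extra impulse is accepted with probability tending to $R$.

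Let $Y$ be the point process of all private spikes, and call a neuron \emph{touched} from its first private spike on. Fix $k$ and $T$. As long as $Y$ has at most $k$ points, the following holds.
\begin{itemize}
\item New neurons are touched at rate $\rho_n\,\alpha\,h*Y$, where $\rho_n$ differs from the ready fraction of replica $2$ by at most $k/n$.
\item A touched neuron receives common impulses at rate $\ell_0$, which differs from the input of replica $2$ by at most $\alpha k/n$ in $L^1$.
\item A touched neuron receives private impulses at a rate of total integral at most $\alpha k/n$.
\end{itemize}
Label the touched neurons in order of appearance. Their intensities differ from those of the branching process by errors whose integrals over $[0,T]$ tend to $0$ in probability. Couple the two systems by thinning. With probability tending to $1$, they agree until time $T$ or the $(k+1)$-th private spike, whichever comes first.

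Suppose now that $T>2\delta_+$, and that $Y$ has exactly $k$ points in $[0,T/2]$ and none in $(T/2,T]$. All refractory periods running at time $T$ are then common to both replicas. A further private spike requires an impulse from one of the $k$ earlier ones, and this has conditional probability at most $\alpha k\int_{T/2}^\infty h$. Letting $n\to\infty$ and then $T\to\infty$ gives $\liminf_n\Pb(W_n=k)\geq\Pb(W=k)$ for every $k$. Since $W$ is finite, this is convergence in law.\qed

\section{Conclusion and Outlooks}

In this model, the answer to whether sensitivity peaks at criticality depends on what is read out. The sensitivity of the firing rate has a smooth sub-critical maximum \cite{Chev}. The spike times undergo a true transition at $\alpha_c=1$, whatever the stimulus, the delays and the bounded refractory law. Up to and slightly above this point, their response to a change of stimulus is exactly that of a silent network. With equal weights, power law cascades reappear at $\alpha_c$ once spikes that are suppressed are counted along with spikes that are caused. A measured branching ratio $\alpha R<1$ is therefore compatible with exact criticality of the spike times.

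For periodic stimuli, Theorem \ref{thm:mf} bounds the peak-to-peak gain by the same constant $1/(1-\alpha)$ when $\alpha<1$. It does not show that the response locks to the period of the stimulus. We have also not determined $\alpha_*$, nor the value of the damage when the activity oscillates. Finally, the identities of Section \ref{sec:single} concern one neuron only. This suggests that, in networks with several excitatory populations, the transition occurs when the connectivity matrix has spectral radius one. We leave this question open.

\end{document}
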